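# Are classical measurements as powerful as Wigner samples?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bosonic measurement is called classical if all its POVM elements have non-negative Wigner functions. On $N$ copies of a Gaussian state, it can be simulated from $N$ samples of the state's Wigner distribution. This simulation underlies the $\Omega(n^3/\varepsilon^2)$ lower bound for learning an $n$-mode Gaussian state with classical measurements. We ask whether it can be reversed.

It can. We construct a classical measurement that turns $O(N+n^2)$ copies of any Gaussian state into $N$ independent Wigner samples, up to a small total variation error, with no bound on energy or squeezing. For pure states the cost is $\widetilde O(N+n)$. This is nearly optimal, because no measurement whatsoever produces even one sample from fewer than $n$ copies. Gaussian measurements cannot sample at any energy-independent cost, so classical measurements are unboundedly stronger than Gaussian ones. As consequences, classical measurements learn Gaussian states from exactly $\Theta(n^3/\varepsilon^2)$ copies, and pure states or Wigner distributions from $\Theta(n^2/\varepsilon^2)$ copies. Energy-independent tomography therefore needs no Wigner negativity. The main tool is an explicit Wigner-positive POVM, built from the covariance kernel of Brownian motion, that measures the phase-space slope $p/x$.

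## 1 Introduction

The Wigner function of a Gaussian state is an ordinary Gaussian distribution. Because position and momentum do not commute, a copy of the state is not the same resource as a sample from that distribution. Chen et al. [CMF+26] compare the two resources in one direction. Following Mari and Eisert [ME12], they simulate any classical measurement from Wigner samples, and deduce that classical measurements need $\Omega(n^3/\varepsilon^2)$ copies for tomography.

Their nearly matching upper bound uses Gaussian measurements [BMEM25] and has an extra term that is doubly logarithmic in the energy $E$. That term is now known to be necessary for Gaussian measurements [CGYZ26] and removable by unrestricted ones [CGYZ26, CFG+26, Rub26]. Classical measurements lie between these two classes. In this literature they have served only to make lower bounds more general. We ask:

> *(1) Can classical measurements on copies of an unknown Gaussian state produce samples from its Wigner distribution?*
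>
> *(2) Can they learn anything that Gaussian measurements cannot?*

Both answers are yes (see Table 1).

1. We construct a non-Gaussian classical POVM, the *slope measurement*. It learns a centered one-mode state from $O(1/\varepsilon^2)$ copies, measured singly and non-adaptively. Gaussian measurements need $\Omega(E/\varepsilon^2)$ copies in this setting [CMF+26].
2. Any measurement needs $\Omega(N+n)$ copies to produce $N$ Wigner samples.
3. A classical measurement produces them from $O(N+n^2)$ copies, or $\widetilde O(N+n)$ copies if the state is pure. Hence classical measurements and Wigner samples are equivalent for *every* statistical problem about Gaussian states, up to a constant factor and an additive $O(n^2)$.
4. The classical upper and lower bounds of [CMF+26] can be made to match exactly, with no energy promise.

| Task | Measurements | Copies |
|---|---|---|
| $N$ Wigner samples, any Gaussian state | Classical | $O(N+n^2)$, Thm. 3 |
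| $N$ Wigner samples, pure state | Classical, or any | $\widetilde\Theta(N+n)$, Thms. 2, 3 |
| Learning any Gaussian state | Classical | $\Theta(n^3/\varepsilon^2)$, Thm. 4 |
| Learning a pure state or a Wigner distribution | Classical | $\Theta(n^2/\varepsilon^2)$, Thm. 4 |
| Learning one centered mode | Non-adaptive single-copy classical | $O(1/\varepsilon^2)$, Thm. 1 |

**Table 1.** No energy bound is assumed, and tildes hide logarithms of $N$ and $n$ only. With Gaussian measurements every row is unbounded (the first two once $N$ exceeds a constant).

## 2 Preliminaries

We use the conventions of [CMF+26]. The symplectic form is $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and the vacuum has covariance $I/2$. The Gaussian state $\rho(\mu,\Sigma)$ has Wigner distribution $W_\rho=\mathcal N(\mu,\Sigma)$, and it is *centered* if $\mu=0$. Its position-space kernel satisfies
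$$\rho(x+y/2,\,x-y/2)=\int W_\rho(x,p)\,e^{ip\cdot y}\,dp. \tag{1}$$
The uncertainty principle reads $\Omega^T\Sigma^{-1}\Omega\le4\Sigma$. Pure covariance matrices are those of the form $SS^T/2$ with $S$ symplectic. The Gaussian measurement with seed $V$ returns a sample of $\mathcal N(\mu,\Sigma+V)$, and heterodyne detection is the case $V=I/2$.

A POVM $\mathsf M$ on $m$ modes is *classical* if there is a Markov kernel $\kappa$ such that, for every set $\mathcal F$ of outcomes, $\mathsf M(\mathcal F)$ has Wigner function $(2\pi)^{-m}\kappa(\mathcal F|\cdot)$. Then
$$\operatorname{Tr}[\mathsf M(\mathcal F)\rho]=\int\kappa(\mathcal F|r)\,W_\rho(r)\,dr. \tag{2}$$
As in [CMF+26], the POVM may act jointly on all copies.

An *$(N,\delta)$-sampler* for a class of Gaussian states is a measurement on copies of $\rho$ whose output law is within total variation (TV) distance $\delta$ of $W_\rho^{\otimes N}$, for every $\rho$ in the class. The error refers to the joint law of all $N$ outputs. *Learning* means reaching trace distance $\varepsilon$ (TV distance, for Wigner distributions) with probability $2/3$, where $\varepsilon$ is below a small absolute constant.

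## 3 Results

### 3.1 Warm-up: Measuring a slope without negativity

A centered, strongly squeezed mode is concentrated near a line $p=\beta x$. One Wigner sample reveals $\beta$ to the accuracy set by the state's own width. We would therefore like to measure $p/x$. Consider the operators
$$\mathsf M_\theta(x,x')=\frac1{2\pi}\,e^{i\theta(x^2-x'^2)/2}\,\min(|x|,|x'|)\,\mathbf 1_{xx'>0},\qquad\theta\in\mathbb R .$$
They are positive because $\min$ is the covariance kernel of Brownian motion, and they integrate to the identity.

Along an antidiagonal the same kernel is a triangle: $\min(x+y/2,\,x-y/2)=x-|y|/2$. The Fourier transform of a triangle is non-negative, so the POVM is classical. It acts on a Wigner sample by returning
$$\theta=p/x+\xi/x^2. \tag{3}$$
Here $\xi$ is an independent *Fejér variable*, with density $\sin^2u/(\pi u^2)$ and characteristic function $(1-|t|/2)_+$.

The construction extends to $n$ copies of $n$ modes. Arrange the positions and momenta in $n\times n$ matrices $X$ and $P$, one column per copy. Write $X=TO$, where $O$ is orthogonal and $T$ is lower triangular with positive diagonal.

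**Lemma 1 (Slope measurement).** *There is a classical POVM on these $n^2$ modes with the following kernel. Given $(X,P)$, draw independent $\xi_1,\dots,\xi_n$, where $\xi_i$ is a sum of $2(n-i)+1$ independent Fejér variables. Output the unique symmetric matrix $\Theta$ for which*
$$\Theta T-PO^T-\operatorname{diag}(\xi_i/T_{ii})\quad\text{is strictly upper triangular.} \tag{4}$$

The one-mode case already separates classical from Gaussian measurements.

**Theorem 1 (One mode without adaptivity).** *Non-adaptive single-copy classical measurements learn every centered one-mode Gaussian state from $O(1/\varepsilon^2)$ copies.*

*Proof sketch.* Measure $x$ on half of the copies and the slope on the other half. By the uncertainty principle, the noise $\xi/x^2$ in (3) is at most of the order of the intrinsic fluctuation of $p/x$. One value of the empirical characteristic function of $\theta$ then determines the remaining two parameters. Lemma 1 and Theorem 1 are proved in App. B. ∎

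### 3.2 Lower bounds on Wigner sampling

One copy of $\rho$ together with one copy of $\rho^T$ gives a Wigner sample of a centered state through a Bell measurement [BMEM25]. Without the transpose, even the first sample is expensive.

**Theorem 2 (Cost of Wigner samples).** *Let $N\ge1$. Every $(N,1/3)$-sampler for pure $n$-mode Gaussian states, classical or not, uses at least $n$ copies and $\Omega(N)$ copies.*

*Proof sketch.* Take a state concentrated near the subspace $p=Bx$, where $B$ is a random symmetric matrix of size $R$. A sample gives $n$ accurate linear equations for $B$. However, $n-1$ copies see $B$ only through the phase $e^{i\operatorname{Tr}(BG)/2}$, where $G$ lies on the hypersurface $\det G=0$. We show that this hypersurface is too curved to supply those equations, so the success probability is $O(R^{-1/2})$. See App. C. ∎

Gaussian measurements face a stronger obstruction. Even when adaptive and entangled, they need $\Omega(\log\log E)$ copies to learn a centered pure one-mode state of energy $E$ [CGYZ26, Thm. 1.1]. A constant number of Wigner samples learns such a state (Fact A.1). So for suitable constants $N$ and $\delta$, no Gaussian $(N,\delta)$-sampler works at all energies.

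### 3.3 Upper bounds on Wigner sampling

Our main result reverses the simulation of [ME12, CMF+26].

**Theorem 3 (Classical measurements produce Wigner samples).** *Let $N,n\ge1$ and $0<\delta\le1/3$.*

*(a) There is a classical $(N,\delta)$-sampler for all $n$-mode Gaussian states that uses $O(N+n^2+1/\delta)$ copies.*

*(b) For pure states, there is one that uses $O((N+n+\Lambda)\Lambda^2)$ copies, where $\Lambda=\log(Nn/\delta)$.*

The constants are absolute, and the mean, squeezing and temperature are unrestricted. The proof has a quantum step and a statistical step.

**Proposition 1 (Classical unsqueezing).** *Let $\lambda=(n+\log\frac1\delta)\log\frac n\delta$. A classical measurement on $O(n^2+\lambda)$ copies of $\rho(\mu,\Sigma)$ returns, with probability at least $1-\delta$, a symplectic $S$ with $S^{-1}\Sigma S^{-T}\ge I/4$. For pure states, $O(\lambda)$ copies suffice.*

*Proof sketch.* Let $\nu$ be the largest symplectic eigenvalue of $\Sigma$. One slope measurement yields a seed $V\le\mathrm{poly}(n/\delta)\,\nu^2\,\Sigma$, whatever the squeezing. This essentially settles the pure case.

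For mixed states $\nu$ is unbounded. One Gaussian round improves $\nu^2$ to $\nu$. A second round locates a mode of temperature at least about $\nu$, and on that mode the two factors of $\nu$ cancel. Heterodyning this mode therefore does little harm. We do so, cancel the outcomes with beam splitters between the copies, and recurse on $n-1$ modes. See App. D.1. ∎

After unsqueezing, heterodyne detection samples $\mathcal N(\mu,\Sigma+I/2)$, and the vacuum noise must still be removed. Learning $\Sigma$ well enough to resample from the estimate would take order $Nn^2$ copies. The next lemma avoids this cost.

**Lemma 2 (Subtracting known noise).** *Let $\Gamma>0$ be an unknown $d\times d$ matrix, and let $D$ be known with $0\le D\le\frac89\Gamma$. Let $k\ge1$ be an integer and $0<\eta,\delta\le1/2$. From*
$$O\Big(k^2\big(N+d+\log\tfrac k\delta\big)+\eta^{-2}\big(d+\log\tfrac1\delta\big)\Big)$$
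*samples of $\mathcal N(0,\Gamma)$, one can generate $N$ vectors whose law is within TV distance $\delta+O(\sqrt{Nd}\,\eta^k)$ of $\mathcal N(0,\Gamma-D)^{\otimes N}$.*

*Proof sketch.* Rotating a batch of Gaussian samples by a data-dependent orthogonal matrix produces exact samples from a conditional distribution. This lets us multiply vectors by a function of the unknown $\Gamma$, with exactly Gaussian errors. We evaluate a power series in this way, with coefficients chosen so that the errors become part of the target covariance. See App. D.2, and App. D.3 for Theorem 3. ∎

### 3.4 On energy dependence and the role of negativity

Suppose a problem about Gaussian states can be solved from $N$ Wigner samples with success probability $q$. By Theorem 3, a classical measurement solves it from $O(N+n^2)$ copies with success probability $q-0.01$. Above the scale $n^2$, the lower-bound method of [CMF+26] thus loses only constants, on every problem. For tomography we obtain the following.

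**Theorem 4 (Optimal learning with classical measurements).** *With no energy promise, the sample complexity of classical measurements is $\Theta(n^3/\varepsilon^2)$ for learning an $n$-mode Gaussian state. It is $\Theta(n^2/\varepsilon^2)$ for learning a pure Gaussian state, and for learning the Wigner distribution of any Gaussian state.*

*Proof.* The upper bounds combine Theorem 3(a) with Fact A.1. The lower bounds are known. They are [CMF+26, Thm. 2] for general states, [CFG+26] for pure states, and [CMF+26, Thm. 1] for Wigner distributions. The last two hold for all measurements. ∎

Unrestricted measurements learn any Gaussian state from $\Theta(n^2/\varepsilon^2)$ copies [CFG+26]. They beat Gaussian measurements in two ways, by saving a factor of $n$ and by removing the energy. Theorem 4 shows that the first saving requires Wigner negativity and the second does not.

## 4 Discussion

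### 4.1 Prior works and context

The class of classical measurements, the forward simulation and the comparison between Wigner and trace distances are taken from [ME12, CMF+26]. Adaptive unsqueezing is due to Bittel, Mele, Eisert and Mele [BMEM25]. We use their algorithm as a final step, and their square-root improvement in Lemma D.2.

Energy-independent tomography with unrestricted measurements is known. Collective covariant measurements achieve it in [CGYZ26, CFG+26], and the canonical phase measurement achieves it for one centered pure mode in [CGYZ26]. The closest work to Proposition 1 is that of Rubin [Rub26]. There, a non-Gaussian first round on $O(n^3)$ copies, in blocks of $4n+6$, precedes heterodyne detection and gives $O(n^3/\varepsilon^2)$ copies in total. That work also learns centered pure states from single copies with a radial POVM. To our knowledge, none of these protocols has been shown to be classical, and the cost of generating Wigner samples from copies of $\rho$ alone has not been studied.

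Replacing $\min(|x|,|x'|)$ by $\sqrt{xx'}$ in $\mathsf M_\theta$, and exchanging position with momentum, gives Kijowski's arrival-time observable [Kij74]. Werner [Wer88] studied the Wigner quantization of arrival time. Wigner-positive states beyond Gaussian mixtures have long been known [BW95]. The Brownian kernel supplies a whole resolution of the identity that is both positive and Wigner-positive. Lemma 2 is in the spirit of Bernoulli factories [KO94] and sample amplification [AGSV20], which also generate samples without learning the distribution.

### 4.2 Open problems

**The additive cost for mixed states.** We place it between $n$ and $O(n^2)$ and do not close this gap. Our recursion spends $O(n)$ copies on each mode.

**Implementation.** The slope measurement is given as an explicit isometry followed by an ideal readout. We have no optical circuit for it and have not analyzed finite precision. Lemma 2, in contrast, is only post-processing of heterodyne data.

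## A Notations and preliminaries

Below, $\|\cdot\|$ is the operator norm, $\langle A,B\rangle=\operatorname{Tr}A^TB$, and $c,C$ are positive constants.

### A.1 Known results

**Fact A.1** [CMF+26, Lemma 1 and App. B.1]. *If Gaussian states $\rho,\sigma$ satisfy $\mathrm{TV}(W_\rho,W_\sigma)=t<1/600$, their trace distance is $O(\sqrt n\,t)$. It is $O(t)$ if both are pure.*

A Gaussian distribution on $\mathbb R^{2n}$ is learned to TV distance $t$, with probability $0.99$, from $O(n^2/t^2)$ samples [ABH+20]. One may then output any Gaussian state (pure, if purity is promised) whose Wigner distribution is within $t$ of the estimate. So $O(n^3/\varepsilon^2)$ Wigner samples learn a Gaussian state, and $O(n^2/\varepsilon^2)$ learn a pure one.

**Fact A.2** [BMEM25], as stated in [CMF+26, App. B.2]. *Given a bound $K\ge\max(\|\Sigma^{-1}\|,16)$, adaptive Gaussian measurements on $O\big((n+\log\frac{\log\log K}\delta)\log\log K\big)$ copies of $\rho(\mu,\Sigma)$ find, with probability $1-\delta$, a symplectic $S$ with $S^{-1}\Sigma S^{-T}\ge I/4$.*

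**Fact A.3** [Ver12]. *For $M\ge d$, all singular values of a $d\times M$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt M$, except with probability $2e^{-t^2/2}$.*

### A.2 Two elementary tools

**Lemma A.4.** *A POVM is classical as soon as (2) holds for all coherent states. Moreover, consider a finite adaptive sequence of Gaussian unitaries and classical measurements, in which measured modes are discarded. Such a sequence is a classical measurement.*

*Proof.* Coherent-state expectations are the convolution of the Wigner function with a Gaussian. This convolution is injective on tempered distributions, which gives the first claim.

For the second claim, induct on the length. An initial Gaussian unitary composes the kernel with an affine symplectic map. Suppose instead that the first step measures a group of modes with kernel $\kappa$, and that outcome $\theta$ is followed by a classical measurement of the other modes with kernel $\kappa_\theta$. Coherent states are product states, so (2) holds for them with the kernel $\int\kappa(d\theta|r_1)\kappa_\theta(\mathcal F|r_2)$. ∎

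**Lemma A.5 (Conditioning by rotation).** *Let $(a_i,b_i)_{i\le M}$ be independent copies of a centered Gaussian pair $(a,b)$ with $\operatorname{Cov}(b)>0$, arranged as the columns of $A$ and $B$. Let $Q$ have orthonormal columns and depend only on $B$ and on independent data. Conditionally on $B$ and these data, the columns of $AQ$ are independent, and the $j$-th has the law of $a$ given $b=(BQ)_j$.*

*Proof.* Write $A=LB+Z$, where $L$ is the regression matrix and $Z$ has i.i.d. centered Gaussian columns independent of $B$. The columns of $ZQ$ are again i.i.d. with the same law. ∎

We use this on quantum states as follows. Heterodyne one mode in each of $M$ copies of a centered state. Let $b_i\in\mathbb R^2$ be the outcomes and $a_i$ the Wigner variables of the other modes. An orthogonal mixing of the copies is a beam-splitter network. Choosing it so that $BQ=0$ on $M-2$ outputs leaves $M-2$ independent copies of the centered state with covariance $\operatorname{Cov}(a|b)$. Similarly, taking the columns of $Q$ orthogonal to $(1,\dots,1)$ turns $M$ copies of $\rho(\mu,\Sigma)$ into $M-1$ copies of $\rho(0,\Sigma)$.

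## B The slope measurement

### B.1 Proof of Lemma 1

Let $J(T)=\prod_iT_{ii}^{n-i}$, $J'(T)=\prod_iT_{ii}^{n-i+1}$ and $m_i=2(n-i)+1$. Then $JJ'=\prod_iT_{ii}^{m_i}$. The Gram–Schmidt and Cholesky Jacobians [Mui82] are
$$dX\propto J(T)\,dT\,dO,\qquad d(TT^T)\propto J'(T)\,dT,$$
where $dO$ is Haar measure.

**The POVM.** For $s\in(0,\infty)^n$ and symmetric $\Theta$, put
$$(U\psi)(O,s,\Theta)=\int_{T_{ii}>s_i\ \forall i}e^{-i\operatorname{Tr}(\Theta TT^T)/2}\,\psi(TO)\,dT .$$
Plancherel's theorem in the variable $TT^T$ gives
$$\int|U\psi|^2\,d\Theta\propto\int_{T_{ii}>s_i\ \forall i}|\psi(TO)|^2\,\frac{dT}{J'(T)} .$$
Integrating against $\prod_id(s_i^{m_i})$ replaces the indicator by $JJ'$. Integrating over $O$ then gives a constant times $\|\psi\|^2$. So a multiple of $U$ extends to an isometry. Our POVM applies this isometry and reads $\Theta$.

**Its statistics.** Let $\rho$ be any Gaussian state of the $n^2$ modes. After integrating out $s$, the density of $(O,\Theta)$ is proportional to the absolutely convergent integral
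$$\iint\prod_i\min(T_{ii}',T''_{ii})^{m_i}\;e^{-i\operatorname{Tr}\Theta(T'T'^T-T''T''^T)/2}\,\rho(T'O,T''O)\,dT'dT''.$$
Substitute $T'=T+Y/2$ and $T''=T-Y/2$, with $Y$ lower triangular. The three factors transform as follows.

- The phase becomes $e^{-i\langle\Theta T,Y\rangle}$.
- The product of minima, together with the constraints $T'_{ii},T''_{ii}>0$, becomes
$$JJ'\prod_i\Big(1-\frac{|Y_{ii}|}{2T_{ii}}\Big)_+^{m_i}=JJ'\;\mathbb E\,e^{i\langle\Xi,Y\rangle},\qquad\Xi=\operatorname{diag}(\xi_i/T_{ii}).$$
- By (1), the kernel of $\rho$ becomes $w(TO)\,\mathbb E[e^{i\langle PO^T,Y\rangle}\mid X=TO]$. Here $(X,P)\sim W_\rho$ and $w$ is the density of $X$.

The density of $(O,\Theta)$ is therefore proportional to
$$\int dT\,J(T)\,w(TO)\cdot J'(T)\int dY\,e^{-i\langle\Theta T,Y\rangle}\;\mathbb E\big[e^{i\langle PO^T+\Xi,Y\rangle}\,\big|\,X=TO\big].$$

Let $\mathcal L$ extract the lower triangular part of a matrix, diagonal included. By Fourier inversion, the $Y$-integral is proportional to the conditional density of $\mathcal L(PO^T+\Xi)$ at the point $\mathcal L(\Theta T)$. The map $\Theta\mapsto\mathcal L(\Theta T)$ is the adjoint of the differential of $T\mapsto TT^T/2$. It is thus invertible, with Jacobian proportional to $J'(T)$.

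So the last display is proportional to the density of $(O,\Theta)$ under rule (4). Both laws have total mass one, so they are equal. Lemma A.4 finishes the proof. ∎

### B.2 Proof of Theorem 1

Write a Wigner sample as $x=\alpha g$ and $p=\beta x+\gamma g'$, with $g,g'$ independent standard Gaussians, $\alpha,\gamma>0$ and $\alpha\gamma\ge1/2$. Put $s=\gamma/\alpha$, so that $\alpha^{-2}\le2s$. By (3),
$$\theta=\beta+s\,g'/g+\alpha^{-2}\xi/g^2 .$$
The variable $(\theta-\beta)/s$ has uniformly decaying tails. Conditioning on $g$ and $\xi$ shows that it also has a uniformly bounded density. So for an absolute $C$, with probability $0.9$ the first two outcomes satisfy
$$|\theta_1-\beta|,\ |\theta_2-\beta|\le Cs,\qquad|\theta_1-\theta_2|\ge s/C .$$

Set $t=(C^2|\theta_1-\theta_2|)^{-1}$, $u=ts$ and $v=t/\alpha^2$. Then $t|\beta-\theta_1|\le1$, and $(u,v)$ lies in the fixed rectangle $[1/(2C^3),1/C]\times[0,2/C]$. A fresh outcome satisfies
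$$\mathbb E\,e^{it(\theta-\theta_1)}=e^{it(\beta-\theta_1)}h(u,v),\qquad h(u,v)=\mathbb E\Big[e^{-u^2/2g^2}\Big(1-\frac v{2g^2}\Big)_+\Big].$$
On the rectangle, compactness gives $h\ge c$ and $\partial_uh\le-c$. Also, $h$ is $u^{-2}$-Lipschitz in $v$.

With probability $0.9$, $O(1/\varepsilon^2)$ slope outcomes estimate this expectation within $\varepsilon$, and as many homodyne outcomes estimate $\alpha$ within relative error $\varepsilon$. The phase gives $\beta$ within $O(\varepsilon s)$. We know $v$ within $O(\varepsilon)$, so the modulus gives $u$ within $O(\varepsilon)$, and hence $\gamma$ within relative error $O(\varepsilon)$.

Now $\Sigma=LL^T$ with $L=\left(\begin{smallmatrix}\alpha&0\\\alpha\beta&\gamma\end{smallmatrix}\right)$, and our estimates give $L^{-1}\hat L=I+O(\varepsilon)$. The Wigner distribution is thus learned to TV distance $O(\varepsilon)$, and Fact A.1 applies. The choice of $t$ affects only the post-processing, so the measurements are non-adaptive. ∎

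## C Lower bounds on Wigner sampling

We prove Theorem 2. Let the sampler use $k$ copies.

**The bound $\Omega(N)$.** Take two coherent states whose means differ by $10/\sqrt N$. Their $N$-fold Wigner distributions are at TV distance above $0.99$. Their $k$-fold tensor powers are at trace distance at most $\sqrt{50k/N}$. Hence $\sqrt{50k/N}\ge0.99-2/3$. This also settles $n=1$.

**The bound $n$.** Let $n\ge2$ and suppose that $k=n-1$ copies suffice. Constants may now depend on $n$. Let $m=n(n+1)/2$.

For symmetric $B$, let $\psi_B(x)\propto e^{-|x|^2/2+ix^TBx/2}$. Under its Wigner distribution, both $x$ and $p-Bx$ have law $\mathcal N(0,I/2)$. For large $C$, the first output of the sampler therefore lies in
$$\mathcal S_B=\{(x,p):|x|\ge1/C,\ |p-Bx|\le C\}$$
with probability at least $0.6$. Let $B$ be $R$ times a standard Gaussian vector in the space of symmetric matrices, with $R$ large.

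*Step 1: reduction to dimension $O(R^{m-1})$.* Let $X\in\mathbb R^{n\times k}$ have density $|\psi_0^{\otimes k}|^2$, and let $\omega$ be the law of $G=XX^T$. It is carried by the $(m-1)$-dimensional manifold of positive semidefinite matrices of rank $n-1$. It has a smooth positive density in the Cholesky chart, which has full measure. The isometry $f\mapsto f(XX^T)\psi_0^{\otimes k}$ identifies $e^{i\langle B,G\rangle/2}\in L^2(\omega)$ with $\psi_B^{\otimes k}$.

Choose a smooth $0\le\chi\le1$, compactly supported in the chart, with $\|1-\chi\|_{L^2(\omega)}\le0.01$. Put $\varphi_B=\chi\,e^{i\langle B,G\rangle/2}$. After multiplication by the square root of the density, $\varphi_B$ is supported in a fixed cube of $\mathbb R^{m-1}$ and has gradient $O(1+\|B\|)$. Truncating its Fourier series gives a projector $\Pi$ of rank $O(R^{m-1})$ with $\mathbb E\|(1-\Pi)\varphi_B\|\le0.01$.

Replacing the state by $\Pi\varphi_B$ changes the average success probability by at most $0.04$. The POVM compressed by $\Pi$ has total trace $\operatorname{rank}\Pi$. Therefore
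$$\tfrac12\le O(R^{m-1})\sup_{x,p}\|\sigma_{x,p}\|,\qquad\sigma_{x,p}=\mathbb E_B\big[\mathbf 1_{(x,p)\in\mathcal S_B}\,|\varphi_B\rangle\langle\varphi_B|\big]. \tag{5}$$

*Step 2: the kernel of $\sigma_{x,p}$.* Fix $|x|\ge1/C$. Let $\mathcal V=\{xw^T+wx^T:w\in\mathbb R^n\}$. This is an $n$-dimensional space, and its orthogonal complement is $\{B:Bx=0\}$.

The event $(x,p)\in\mathcal S_B$ depends only on the $\mathcal V$-component of $B$. It has probability $O(R^{-n})$, since $\operatorname{Cov}(Bx)\ge\frac12R^2|x|^2I$. Averaging over the other, independent, component gives
$$|\sigma_{x,p}(G,G')|\le O(R^{-n})\,\chi(G)\chi(G')\,e^{-R^2\operatorname{dist}(G',\,G+\mathcal V)^2/8}. \tag{6}$$

*Step 3: a volume bound.* We claim that, uniformly in $G\in\operatorname{supp}\chi$, in $x$ and in $t>0$,
$$\omega\{G'\in\operatorname{supp}\chi:\operatorname{dist}(G',G+\mathcal V)\le t\}=O(t^{\,m-n-1/2}). \tag{7}$$
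We may assume $t\le1$ and $|x|=1$. The function $w\mapsto\det(G+xw^T+wx^T)$ is a polynomial of degree at most two. It is not identically zero. Indeed, let the unit vector $v$ span $\ker G$. If $x\cdot v\neq0$, the value at $w=x$ is positive. If $x\cdot v=0$, the value at $w=v$ is $-x^TG^+x$ times the product of the nonzero eigenvalues of $G$.

By compactness in $(G,x)$, the norm of its coefficient vector is bounded below. The sublevel-set inequality for quadratic polynomials [CW01] then shows that $\{|\det|\le Ct\}$ has volume $O(\sqrt t)$ in any ball of fixed radius around $G$ in $G+\mathcal V$.

Project the set in (7) orthogonally onto $G+\mathcal V$. Since $\det G'=0$, the $t$-neighborhood of the image lies in such a sublevel set. The set in (7) is thus covered by $O(t^{1/2-n})$ balls of radius $2t$. Each ball meets $\operatorname{supp}\chi$ in $\omega$-measure $O(t^{m-1})$. This proves (7).

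By (6), (7) and the Schur test, $\|\sigma_{x,p}\|=O(R^{-n}R^{-(m-n-1/2)})$. Then (5) reads $1/2\le O(R^{-1/2})$, which is false for large $R$. ∎

## D Upper bounds on Wigner sampling

### D.1 Classical unsqueezing

Fix $K=Cn/\delta$ with $C$ large. For numbers or positive matrices, write $A\lesssim B$ if $A\le K^{C'}B$ for an absolute $C'$. Each probabilistic estimate below fails with probability $O(1/K)$.

A standard Gaussian $d\times d$ matrix $G$ with $d\le2n$ satisfies $\|G\|,\|G^{-1}\|\lesssim1$. The first bound is Markov's inequality. The second holds because the norm of each row of $G^{-1}$ is distributed as $1/|g|$, with $g$ standard Gaussian. Consequently, $d$ samples $v_i$ of $\mathcal N(0,\Gamma)$ give a *rough estimate* $\hat\Gamma=\sum_iv_iv_i^T$ with $\Gamma\lesssim\hat\Gamma\lesssim\Gamma$.

In the next two lemmas the state is centered and has $j\le n$ modes. Its covariance is $\Sigma$, and its largest symplectic eigenvalue is $\nu\ge1/2$. The protocols do not know $\nu$.

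**Lemma D.1.** *A classical measurement on $2j$ copies returns a pure covariance $V\lesssim\nu^2\Sigma$.*

*Proof.* Write a Wigner sample as $x\sim\mathcal N(0,A)$ and $p=Bx+e$, with $e\sim\mathcal N(0,\Delta)$ independent of $x$. Homodyne $x$ on $j$ copies to get a rough estimate $\hat A$. Apply Lemma 1 to the other $j$ copies to get $\Theta$. Let $V$ be the covariance of $(x',\Theta x'+e')$, where $x'\sim\mathcal N(0,\hat A)$ and $e'\sim\mathcal N(0,\hat A^{-1}/4)$ are independent. This is a pure covariance.

The procedure is equivariant under two kinds of symplectic maps.

- For $(x,p)\mapsto(x,p+Hx)$ with $H$ symmetric, rule (4) sends $\Theta$ to $\Theta+H$.
- For $(x,p)\mapsto(Lx,L^{-T}p)$ with $L$ lower triangular with positive diagonal, it sends $T$ to $LT$ and $\Theta$ to $L^{-T}\Theta L^{-1}$. Indeed, $L^{-T}(\Theta T-PO^T)$ is upper triangular with diagonal entries $\xi_i/(L_{ii}T_{ii})$.

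For the analysis we may therefore assume $A=I$ and $B^T=-B$. The uncertainty relation for $w\cdot\hat x$ and $w\cdot(\hat p-B\hat x)$ gives $\Delta\ge I/4$. A direct computation gives
$$\operatorname{Tr}\Delta+2\|B\|_F^2=-\tfrac12\operatorname{Tr}(\Omega\Sigma)^2\le j\nu^2,$$
where the inequality holds because the eigenvalues of $\Omega\Sigma$ are $\pm i$ times the symplectic eigenvalues.

It follows that $\|B\|\lesssim\nu$ and, by Markov's inequality, $\|P\|_F\lesssim\nu$. Since $X$ is standard Gaussian, $\|T\|,\|T^{-1}\|\lesssim1$. A Fejér variable exceeds $t$ in absolute value with probability at most $1/t$, so $\|\Xi\|\lesssim1$, where $\Xi=\operatorname{diag}(\xi_i/T_{ii})$.

Multiply (4) on the left by the upper triangular matrix $T^T$. This shows that the symmetric matrix $T^T\Theta T$ agrees with $T^T(PO^T+\Xi)$ on and below the diagonal. Hence $\|\Theta\|\lesssim\nu$, and
$$\operatorname{Tr}(\Sigma^{-1}V)=\mathbb E\Big[|x'|^2+\big|\Delta^{-1/2}\big((\Theta-B)x'+e'\big)\big|^2\Big]\lesssim\nu^2 .$$
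The claim follows from $V\le\operatorname{Tr}(\Sigma^{-1}V)\,\Sigma$. ∎

**Lemma D.2.** *Let $\Pi_1$ project onto the two quadratures of mode 1. A classical measurement on $6j$ copies returns a symplectic $S$ with $S\Pi_1S^T\lesssim\Sigma$.*

*Proof.* Take $V$ from Lemma D.1 and measure $2j$ copies with seed $V$. The rough estimate of $\Sigma+V$ satisfies $\Sigma\lesssim\hat\Gamma_1\lesssim\nu^2\Sigma$. Let $\hat\Gamma_1=S_1D_1S_1^T$ be its Williamson decomposition. Then
$$S_1D_1^{-1}S_1^T=\Omega^T\hat\Gamma_1^{-1}\Omega\lesssim\Omega^T\Sigma^{-1}\Omega\le4\Sigma .$$
Since $2I\le D_1/\nu+\nu D_1^{-1}$, the pure covariance $V_1=S_1S_1^T/2$ satisfies $V_1\lesssim\nu\Sigma$.

Measure $2j$ more copies with seed $V_1$, obtaining $\Sigma\lesssim\hat\Gamma_2\lesssim\nu\Sigma$. Write $\hat\Gamma_2=SD_2S^T$ in Williamson form, with the largest symplectic eigenvalue $\hat\nu$ on mode 1. The largest symplectic eigenvalue of a matrix $\Gamma$ equals $\|\Gamma^{1/2}\Omega\Gamma^{1/2}\|$, which is monotone and homogeneous in $\Gamma$. So $\nu\lesssim\hat\nu$, and $S\Pi_1S^T\le\hat\Gamma_2/\hat\nu\lesssim\Sigma$. ∎

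*Proof of Proposition 1.* Remove the mean at the cost of one copy (App. A.2). Let $K_1=K^{C'}$ be the factor in Lemma D.2. We show by induction on $j$ that $\sum_{i\le j}(6i+2)$ copies of a centered $j$-mode state yield a pure covariance
$$V\le\big((1+K_1)^j-1\big)\Sigma .$$
The case $j=0$ is empty.

Run Lemma D.2 and apply $S^{-1}$ to the remaining copies. In the new coordinates $\Pi_1\le K_1\Sigma$. Heterodyne mode 1 of every remaining copy and cancel the outcomes as in App. A.2, losing two copies. What is left are copies of a centered $(j-1)$-mode state. Its covariance $\Sigma'$ is a Schur complement of $\Sigma+\Pi_1/2$, so
$$0\oplus\Sigma'\le\Sigma+\Pi_1/2\le(1+K_1)\Sigma .$$
Let $V'$ be the covariance that the induction hypothesis gives for $\Sigma'$. Then $V=(I_2/2)\oplus V'$ is pure, and
$$V\le\Big(K_1+(1+K_1)\big((1+K_1)^{j-1}-1\big)\Big)\Sigma=\big((1+K_1)^j-1\big)\Sigma .$$
Transforming back by $S$ completes the induction. It uses $O(n^2)$ copies and fails with probability $O(n/K)\le\delta/2$.

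Now write $V=S_0S_0^T/2$ and apply $S_0^{-1}$ to fresh copies. Their inverse covariance has norm at most $K_*=2(1+K_1)^n$, and $\log\log K_*=O(\log(n/\delta))$. Fact A.2 finishes the task with $O(\lambda)$ copies and failure probability $\delta/2$.

For a pure state $\nu=1/2$, so a single use of Lemma D.1 replaces the induction. In both cases the whole procedure is classical by Lemma A.4. ∎

### D.2 Proof of Lemma 2

**Whitening.** Estimate $\Gamma$ from $O(\eta^{-2}(d+\log\frac1\delta))$ samples, and change coordinates so that the estimate is $I$. By Fact A.3, except with probability $\delta/2$ we now have $\|\Gamma-I\|\le\eta/100$, and hence $D\le0.9I$. It suffices to sample from $\mathcal N(0,\Gamma-0.9I)$, because we can then add noise with the known covariance $0.9I-D$.

Define the unknown matrices
$$H=(\Gamma+I)^{-1},\qquad F=100(2H-I).$$
Then $\|F\|\le\eta$ and $\Gamma=(100I-F)(100I+F)^{-1}$.

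**Noisy multiplication by $F$.** Suppose we are given $Z\in\mathbb R^{d\times N}$. Put $L=1000\sqrt k$ and $M=\lceil Ck(N+d+\log\frac k\delta)\rceil$. Take $M$ fresh samples $v_i$, draw $a_i\sim\mathcal N(0,I)$, and set $b_i=v_i+a_i$. The law of $a$ given $b$ is $\mathcal N(Hb,I-H)$. Let $A$ and $B$ be the matrices with columns $a_i$ and $b_i$.

Call the step *good* if $L\|Z\|$ is at most the least singular value of $B$. In that case $Q_0=LB^+Z$ is a contraction. Let $Q_1$ consist of $N$ orthonormal vectors in $\ker B$. Then
$$Q=Q_0+Q_1(I-Q_0^TQ_0)^{1/2}$$
has orthonormal columns and satisfies $BQ=LZ$. Output $100\,(2AQ/L-Z)$. By Lemma A.5, its columns are independent, and the one corresponding to a column $z$ of $Z$ has law
$$\mathcal N\Big(Fz,\ \frac{I-F/100}{50k}\Big). \tag{8}$$

**The power series.** Define
$$f(t)=\Bigg(\frac{100-t}{100+t}-0.9-\frac{1-t/100}{50k}\sum_{j=0}^{k-1}t^{2j}\Bigg)^{1/2}.$$
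For complex $|t|\le1$, the expression in parentheses is within $2/99+1.01/50<0.05$ of $0.1$. So $f$ is analytic and bounded by $1$ on the closed unit disc. Its Taylor coefficients $f_j$ are real and satisfy $|f_j|\le1$.

Draw a standard Gaussian matrix $G\in\mathbb R^{d\times N}$ and set $Z_k=f_kG$. For $j=k-1,\dots,0$, let $Z_j$ be $f_jG$ plus the result of the noisy multiplication applied to $Z_{j+1}$. Output $Z_0$. If some step is not good, output anything.

**Analysis.** Consider the ideal process in which every step obeys (8). The columns of each $Z_j$ are then i.i.d. centered Gaussians. Their covariance is at most $5I$, because $\|F\|\le1/2$ and $|f_j|\le1$. Also $\operatorname{Cov}(b)\ge I$. By Fact A.3 and the choice of $M$, all $k$ steps are good except with probability $\delta/2$. The real and ideal processes can be coupled to agree until a step is not good.

In the ideal process, the columns of $Z_0$ have covariance
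$$\Big(\sum_{j\le k}f_jF^j\Big)^2+\frac{I-F/100}{50k}\sum_{j<k}F^{2j}.$$
If the first sum were the full series $f(F)$, this would equal $\Gamma-0.9I$ exactly. The truncation changes it by $O(\eta^k)$ in operator norm. Since $\Gamma-0.9I\ge0.09I$, the Gaussian relative entropy formula and Pinsker's inequality bound the TV distance between the $N$-fold products by $O(\sqrt{Nd}\,\eta^k)$. The $k$ steps use $kM$ samples. ∎

### D.3 Proof of Theorem 3

Apply Proposition 1 with failure probability $\delta/3$, and apply $S^{-1}$ to all further copies. It suffices to sample the Wigner distribution of the transformed state and multiply the samples by $S$. So we may assume $\Sigma\ge I/4$.

Heterodyne detection gives samples of $\mathcal N(\mu,\Gamma)$ with $\Gamma=\Sigma+I/2\ge\frac34I$. Differences of pairs, divided by $\sqrt2$, are samples of $\mathcal N(0,\Gamma)$. Apply Lemma 2 to them with $d=2n$, error parameter $\delta/3$, and $D=\frac23I\le\frac89\Gamma$. Call the outputs $z_1,\dots,z_N$.

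Let $\bar v_i$ be the average of four fresh heterodyne outcomes, and return $r_i=\bar v_i+\frac{\sqrt3}2z_i$. If the $z_i$ have their target law, the $r_i$ are independent Gaussians with mean $\mu$ and covariance
$$\tfrac14\Gamma+\tfrac34\big(\Gamma-\tfrac23I\big)=\Sigma .$$
The total error is at most $2\delta/3+O(\sqrt{Nn}\,\eta^k)$, and the measurement is classical by Lemma A.4.

For (a), put $M_0=N+n^2+1/\delta$ and $\eta=M_0^{-1/4}/2$. For $k\ge7$ the last error term is $O(2^{-k}/M_0)$, which is at most $\delta/3$ for a large constant $k$. Since $n\le\sqrt{M_0}$, both Proposition 1 and Lemma 2 use $O(M_0)$ copies.

For (b), take $\eta=1/2$ and $k=\lceil C\Lambda\rceil$, and use the pure-state case of Proposition 1. ∎
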